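# Regularity of the control for integral equations with state constraints of varying order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Pontryagin extremals of state constrained control problems for integral equations with smooth data. The coefficient $b_t$ of the control in the linearized time derivative of a constraint is allowed to vanish, so that the order of the constraint may vary along the trajectory. We assume that the control is continuous and that the strong Legendre-Clebsch condition holds. We prove that the control belongs to $H^1$, with no hypothesis on the order or the independence of the constraints. Near a time $t_0$ at which only one constraint is active, the control is Lipschitz as soon as $|b_t|\ge c|t-t_0|^4$ with $c>0$. Linear-quadratic examples with polynomial data show that the exponent four cannot be replaced by five, and that $H^1$ cannot be replaced by $W^{1,p}$, $p>2$, or by $C^{0,\gamma}$, $\gamma>1/2$.

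**Key-words:** Optimal control, state constraint, order of a constraint, integral equations, Lipschitz continuity, chattering.

## 1 Introduction

Control problems for Volterra integral equations with running state constraints were studied by Bonnans and de la Vega [3]. They obtained Pontryagin's principle and, for first order constraints, the Lipschitz continuity of the control. They call a constraint of first order when its total derivative depends on the control *somewhere*. Their Lipschitz theorem needs more: the gradients $b_{i,t}$ of these total derivatives w.r.t. the control must be linearly independent *at all times*, for the active constraints. With a scalar control this excludes a change of sign of $b_{i,t}$ on a boundary arc. We ask what remains of the regularity of the control when the order changes along the trajectory.

For differential equations, Lipschitz continuity goes back to Hager [7]. His independence hypothesis was weakened to positive linear independence by Galbraith and Vinter [6] and Shvartsman and Vinter [11], which still forbids $b_{i,t}=0$. Constraints of a fixed higher order are treated in Hermant [8] and Bonnans [2]. For integral equations, optimality conditions with constraints of any fixed order are given in Bonnans, de la Vega and Dupuis [4]. Points where the order changes are familiar in output tracking, see Hirschorn and Davis [9]. Becerril and Cortez [1] study the nondegeneracy of multipliers for nonregular mixed constraints. We know of no Hölder or Lipschitz estimate of the control across such points, even for differential equations.

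We obtain three results for continuous extremal controls satisfying the strong Legendre-Clebsch condition. The control always has a square integrable derivative. For a single active constraint, it remains Lipschitz across a zero of $b$ of order at most four. This fails for a zero of order five. The counterexample is a perturbation of the chattering trajectory discovered by Robbins [10], in which each touch point opens into a very short boundary arc.

Section 2 contains the setting and the statements. The $H^1$ estimate is proved in section 3, and the Lipschitz estimate in section 4. The counterexamples are constructed in section 5, with the help of a lemma given in the appendix. Section 6 lists some open questions.

Euclidean norms and the mass of a measure are denoted by $|\cdot|$. Dual variables are row vectors. The constant $C$ may change from line to line, and $a\asymp b$ means $C^{-1}b\le a\le Cb$.

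## 2 Setting and statement of the main results

### 2.1 Setting

We consider the problem of [3]:

$$
(P)\qquad\begin{cases}\text{Min }\displaystyle\int_0^T\ell(u_t,y_t)\,dt+\phi(y_0,y_T);\\ y_t=y_0+\int_0^tf(t,s,u_s,y_s)\,ds,\quad g(y_t)\le0,\quad t\in[0,T];\\ \Phi(y_0,y_T)\in K.\end{cases}
$$

Here $u_t\in\mathbb R^m$, $y_t\in\mathbb R^n$, $g$ has $n_g$ components, and $K$ is closed and convex. All functions are of class $C^\infty$ on the whole space. We write $D_\tau f$ for the derivative of $f$ w.r.t. its first variable.

Let $(\bar u,\bar y)$ be a Pontryagin extremal in the sense of [3, Def. 2.1]. We use only the following part of that definition. There are $\bar\alpha\ge0$, a costate $\bar p$ of bounded variation, and finite nonnegative measures $d\bar\eta_i$ carried by the *contact sets* $\mathcal I_i:=\{t:g_i(\bar y_t)=0\}$, such that the Hamiltonian

$$
H(t,u,y):=\bar\alpha\ell(u,y)+\bar p_tf(t,t,u,y)+\int_t^T\bar p_sD_\tau f(s,t,u,y)\,ds \tag{1}
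$$

satisfies

$$
-d\bar p_t=D_yH(t,\bar u_t,\bar y_t)\,dt+\sum_ig_i'(\bar y_t)\,d\bar\eta_{i,t};\qquad D_uH(t,\bar u_t,\bar y_t)=0\ \text{ a.e.} \tag{2}
$$

Our standing hypothesis is:

**(A)** The control $\bar u$ is continuous on $[0,T]$ and, for some $\alpha_H>0$, we have $M_t:=D^2_{uu}H(t,\bar u_t,\bar y_t)\ge\alpha_HI$ for a.a. $t$.

Conditions for the continuity of $\bar u$ that involve no independence hypothesis are given in [3, Thm. 4.1]. In [3, Thm. 5.1], $M_t$ is assumed positive only on the common kernel of the gradients

$$
b_{i,t}:=g_i'(\bar y_t)D_uf(t,t,\bar u_t,\bar y_t) \tag{3}
$$

of the active constraints. The two conditions agree at times where these gradients vanish.

We take $\bar p$ and $\bar\eta$ right continuous, so that $D_uH=0$ and $M_t\ge\alpha_HI$ hold for all $t\in[0,T)$. The density of the absolutely continuous part of $d\bar\eta_i$ is denoted by $\dot{\bar\eta}_i$.

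### 2.2 Statement of the main results

**Theorem 2.1.** *If* (A) *holds, then $\bar u$ is absolutely continuous and*

$$
|\dot{\bar u}_t|^2\le C\Big(1+\sum_i\dot{\bar\eta}_{i,t}\Big)\quad\text{for a.a. }t. \tag{4}
$$

*In particular $\bar u\in H^1(0,T;\mathbb R^m)$, and $\bar u$ is Hölder continuous with exponent $1/2$.*

**Theorem 2.2.** *Assume* (A). *Let exactly one constraint $g_i$ be active at $t_0\in[0,T]$, and set $b:=b_i$.*

(i) *For a.a. $t$ near $t_0$, we have $|\dot{\bar u}_t|\le C$ if $b_t=0$, and otherwise*

$$
|\dot{\bar u}_t|\le C\Big(1+\frac{|t-t_0|^4}{|b_t|}\Big). \tag{5}
$$

*In particular, if $|b_t|\ge c|t-t_0|^4$ near $t_0$ for some $c>0$, then $\bar u$ is Lipschitz near $t_0$.*

(ii) *If $\mathcal I_i$ has finitely many connected components near $t_0$, then $\bar u$ is Lipschitz near $t_0$, whatever the zeros of $b$.*

When $f$ is affine in $(u,y)$ and $g$ is affine, $b$ does not depend on the extremal. The condition in (i) then says that a given smooth function vanishes to order at most four.

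For an integer $k$, $T>0$ and $\chi\in\mathbb R^{3*}$, consider the following problem on $[-1,T]$, with state $y=(z,x,\dot x)$ and control $(u,v)$:

$$
(P_k)\qquad\begin{cases}\text{Min }\displaystyle\int_{-1}^T\big(z_t+\tfrac12u_t^2+\tfrac12v_t^2\big)\,dt+\chi y_T;\\ \dot z_t=x_t+t^kv_t,\quad\ddot x_t=u_t,\quad z_t\ge0,\quad x_{-1}=\dot x_{-1}=0.\end{cases}
$$

Up to a translation of time it is of the form $(P)$, with $|b_t|=|t|^k$.

**Theorem 2.3.** *For each $k\ge5$ there exist $T$ and $\chi$ such that $(P_k)$ has a unique optimal control $(\bar u,\bar v)$, which is extremal with $\bar\alpha=1$, satisfies* (A), *and has the following property. There are boundary arcs $J_j$ and a geometric sequence $\rho_j\downarrow0$ such that $J_j$ has length $\asymp\rho_j^{2k-3}$ and*

$$
t\asymp\rho_j,\qquad-\dot{\bar v}_t\asymp t^{4-k}\qquad\text{on }J_j. \tag{6}
$$

*Consequently $\bar v$ is not Lipschitz. More precisely,*

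$$
\bar v\notin C^{0,\gamma}\ \text{ if }\gamma>\frac{k+1}{2k-3};\qquad\bar v\notin W^{1,p}\ \text{ if }p\ge\frac{2k-3}{k-4}. \tag{7}
$$

Thus (5) is attained, up to a constant, for every $k\ge5$. Letting $k\to\infty$ in (7), we see that neither exponent in theorem 2.1 can be improved.

**Remark 2.4.** The multiplier, which is Lipschitz in [3, Thm. 5.1], may lose this property at a simple zero of $b$. Let $1<\omega<2$, and minimize $\int_{-1}^1(\frac12u_t^2+(1-t)u_t)\,dt$ subject to

$$
y_t=\int_{-1}^t(s+\omega(t-s))u_s\,ds\ge0
$$

(time may be added as a state). For $\bar u=0$ and $\bar\alpha=1$, (2) reads $d\bar p=d\bar\eta$ and $t\bar p_t+\omega\int_t^1\bar p_s\,ds=t-1$. This has the solution $\bar p_t=(\max(t,0)^{\omega-1}-1)/(\omega-1)$, which is unique on $(0,1)$. So $\bar u=0$ is optimal by convexity, and the Hölder exponent of $\bar\eta$ is no better than $\omega-1$.

## 3 Square integrability of the derivative of the control

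The argument is an infinitesimal version of the computation of jumps in [3, Thm. 4.1], in the spirit of the regularity theory for variational inequalities [5].

*Proof of theorem 2.1.* a) By (2), the alternative costate $\bar p+\sum_i\bar\eta_ig_i'(\bar y)$ of [7, 3] is Lipschitz. Hence

$$
D_uH(t,u,\bar y_t)+\sum_i\bar\eta_{i,t}\,g_i'(\bar y_t)D_uf(t,t,u,\bar y_t)
$$

is Lipschitz in $t$, uniformly for bounded $u$. Subtracting the relations $D_uH=0$ at times $s<t$, we get

$$
\big(M_s+O(|\bar u_t-\bar u_s|)\big)(\bar u_t-\bar u_s)=\sum_ib_{i,t}^\top(\bar\eta_{i,t}-\bar\eta_{i,s})+O(t-s).
$$

By (A), $\bar u$ has bounded variation. Summing over partitions whose mesh tends to zero, and using the continuity of $\bar u$ and $b_i$, we obtain on $(0,T)$

$$
M_t\,d\bar u_t=\sum_ib_{i,t}^\top\,d\bar\eta_{i,t}+R_t\,dt,\qquad R\in L^\infty. \tag{8}
$$

b) The slack $\bar z_i:=-g_i(\bar y)$ is of class $C^1$, and

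$$
-\dot{\bar z}_{i,t}=g_i'(\bar y_t)\Big(f(t,t,\bar u_t,\bar y_t)+\int_0^tD_\tau f(t,s,\bar u_s,\bar y_s)\,ds\Big).
$$

The chain rule gives

$$
-d\dot{\bar z}_{i,t}=b_{i,t}\,d\bar u_t+G_{i,t}\,dt. \tag{9}
$$

Here $G_{i,t}$ is a smooth function of $(t,\bar u_t,\bar y_t)$ and of the integrals over $(0,t)$ of $D_\tau f$ and $D^2_{\tau\tau}f$, which are Lipschitz in $t$. Therefore

$$
|G_{i,t}-G_{i,s}|+|b_{i,t}-b_{i,s}|\le C\big(|t-s|+|\bar u_t-\bar u_s|\big). \tag{10}
$$

If $h$ is continuous and of bounded variation, then $\mathbf 1_{\{h=0\}}dh=0$. Indeed, this measure is the limit as $\varepsilon\downarrow0$ of the differentials of $\varepsilon\arctan(h/\varepsilon)$, and these functions tend uniformly to zero. Since $\dot{\bar z}_i=0$ on $\mathcal I_i\cap(0,T)$, we deduce that

$$
b_{i,t}\,d\bar u_t=-G_{i,t}\,dt\quad\text{as measures on }\mathcal I_i\cap(0,T). \tag{11}
$$

c) Let $\nu_0$, $\nu_i$ and $\xi$ be the densities of $dt$, $d\bar\eta_i$ and $d\bar u$ w.r.t. $dt+\sum_id\bar\eta_i$. Since $\nu_i=0$ outside $\mathcal I_i$, (8) and (11) give

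$$
\alpha_H|\xi|^2\le\xi^\top M\xi=\nu_0\Big(R^\top\xi-\sum_i\nu_iG_i\Big).
$$

So $\xi=0$ wherever $\nu_0=0$, which means that $\bar u$ is absolutely continuous. Dividing by $\nu_0^2$ elsewhere, we obtain (4). □

## 4 Behavior near a change of order

In this section we prove theorem 2.2. We drop the index $i$ and translate time so that $t_0=0$, the horizon becoming $[T_0,T_1]$. In sections 4.1 to 4.3 we assume that $b_0=0$, and we work to the right of $0$. After a linear change of the control variable, $M_0=I$.

### 4.1 A local forward system

Although the costate depends on the future, the optimality system can be written locally as a forward equation. The functions

$$
Y(t):=\bar y_{T_0}+\int_{T_0}^0f(t,s,\bar u_s,\bar y_s)\,ds,
$$

$$
H^0(t,u,y):=\bar\alpha\ell(u,y)+\bar p_{0}f(0,t,u,y)+\int_0^{T_1}\bar p_sD_\tau f(s,t,u,y)\,ds
$$

are of class $C^\infty$, and we regard them as data. For a measure $\lambda$ with values in $\mathbb R^{n*}$, set

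$$
H^\lambda(t,u,y):=H^0(t,u,y)-\int_{[0,t]}d\lambda_s\,f(s,t,u,y).
$$

Given a nonnegative measure $\mu$ on $\mathbb R_+$, consider the following system, with unknown $X=(u,y,\pi)$:

$$
\begin{cases}y_t=Y(t)+\int_0^tf(t,s,u_s,y_s)\,ds,\\ \pi_t=D_yH^\lambda(t,u_t,y_t),\qquad D_uH^\lambda(t,u_t,y_t)=0,\\ \text{where }\ d\lambda_t:=\pi_t\,dt+g'(y_t)\,d\mu_t.\end{cases} \tag{12}
$$

An integration by parts in (1) shows that $\bar X:=(\bar u,\bar y,D_yH(\cdot,\bar u,\bar y))$ solves (12) for small $t\ge0$, with $\mu=\bar\mu:=\mathbf 1_{\{t>0\}}d\bar\eta$.

To the left of $0$, we take left continuous representatives and replace $t$ by $-t$ and $f(t,s,\cdot)$ by $-f(-t,-s,\cdot)$. This gives a system of the same form, again with a nonnegative measure. So what follows applies on both sides.

**Lemma 4.1.** *There are $\varepsilon_0>0$ and a ball centered at $\bar X_0$ such that, if $|\mu|\le\varepsilon_0$ and $\theta\le\varepsilon_0$, then* (12) *has a unique Borel solution $X^\mu$ on $[0,\theta]$ with values in that ball. It satisfies $X^\mu_t=\bar X_0+O(t+|\mu|)$.*

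*If $\mu$ is carried by $[0,t_1]$, with $t_1<\varepsilon_0$, then $X^\mu$ is $C^\infty$ on $[t_1,\varepsilon_0]$. On this interval each derivative of $X^\mu-X^0$ is $O(|\mu|)$, uniformly in $t_1$.*

*Proof.* The system reads $\mathcal E(t,X_t)=0$, where

$$
\mathcal E(t,\xi):=\mathcal F(t,\xi)+\int_0^t\mathcal G(t,s,\xi,X_s)\,ds+\int_{[0,t]}\mathcal N(t,s,\xi,X_s)\,d\mu_s.
$$

The functions $\mathcal G$ and $\mathcal N$ are smooth, and $\mathcal F=(D_uH^0,\ y-Y,\ \pi-D_yH^0)$. We have $\mathcal F(0,\bar X_0)=0$, and $\mathcal J:=D_\xi\mathcal F(0,\bar X_0)$ is invertible since $M_0=I$. Hence $X\mapsto X-\mathcal J^{-1}\mathcal E(\cdot,X)$ is a contraction of a small ball for the supremum norm. This gives the first part, as well as $\sup|X^\mu-X^0|=O(|\mu|)$.

Let $\mu$ be carried by $[0,t_1]$. For $t\ge t_1$, $\mathcal E$ is Lipschitz in $t$, so that $X^\mu$ is continuous. Suppose that $X^\mu$ is $C^j$ on $[t_1,\varepsilon_0]$. Then $\mathcal E$ is $C^{j+1}$, and so is $X^\mu$ by the implicit function theorem. If moreover $X^\mu-X^0=O(|\mu|)$ in $C^j$, the corresponding functions $\mathcal E$ differ by $O(|\mu|)$ in $C^{j+1}$, and hence so do $X^\mu$ and $X^0$. We conclude by induction. □

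By uniqueness, $X^\mu=\bar X$ on any small interval $[0,\theta]$ on which $\mu=\bar\mu$. We set $z^\mu:=-g(y^\mu)$. When $\mu=c\delta_0$, with $0\le c\le\varepsilon_0$, we write $X^c$ and $z^c$. These functions are smooth on $[0,\varepsilon_0]$, uniformly in $c$.

### 4.2 Response to the multiplier

Fix $c$, and let $f_u(t,s)$ and $f_y(t,s)$ be the partial derivatives of $f$ at $(t,s,u^c_s,y^c_s)$. On the whole square $[0,\varepsilon_0]^2$ define, with an oriented integral,

$$
\Xi(t,s)=f_u(t,s)+\int_s^tf_y(t,r)\,\Xi(r,s)\,dr;\qquad\kappa^c(t,s):=g'(y^c_t)\,\Xi(t,s). \tag{13}
$$

The kernel $\kappa^c$ is smooth, uniformly in $c$. For $t\ge s$ it is the impulse response of the constraint.

**Lemma 4.2.** *Let $\varepsilon:=\theta+c+|\mu|$ be small enough, and set*

$$
w_t:=\int_{[0,t]}\kappa^c(s,t)\,d(\mu-c\delta_0)_s,\qquad W:=\sup_{[0,\theta]}|w|.
$$

*Then, for $t\in[0,\theta]$,*

$$
u^\mu_t-u^c_t=w_t^\top+O(\varepsilon W);\qquad z^\mu_t-z^c_t=-\int_0^t\kappa^c(t,r)(u^\mu_r-u^c_r)\,dr+O(\theta W^2). \tag{14}
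$$

*Proof.* Denote by $\Delta$ the differences between the two solutions, and set $U:=\sup_{[0,\theta]}|\Delta u|$. By Gronwall's lemma, $\Delta y=O(\theta U)$ and

$$
\Delta y_t=\int_0^t\Xi(t,r)\Delta u_r\,dr+O(\theta U^2). \tag{15}
$$

By the equation for $\pi$, the measure $\Lambda:=\Delta\lambda$ satisfies

$$
d\Lambda_r+\Big(\int_{[0,r]}d\Lambda_s\,f_y(s,r)\Big)dr=g'(y^c_r)\,d(\mu-c\delta_0)_r+O(U)\,dr+O(\theta U)\,d\mu_r.
$$

Multiply on the right by $\Xi(r,t)$ and integrate over $[0,t]$. By (13) we have $f_u(s,t)=\Xi(s,t)+\int_s^tf_y(s,r)\Xi(r,t)\,dr$, so that Fubini's theorem gives

$$
\int_{[0,t]}d\Lambda_s\,f_u(s,t)=w_t+O(\theta U).
$$

Subtracting the two relations $D_uH^\lambda=0$, we obtain $(I+O(\varepsilon))\Delta u_t=w_t^\top+O(\theta U)$. Hence $U=O(W)$, and the first relation in (14) holds. The second one follows from (15). □

### 4.3 Curvature of the constraint at entry times

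An *interior arc* is an interval $(t_1,t_2)$ on which $\bar z>0$, with $\bar z=0$ at both ends. We call $t_2$ its *entry time*.

**Proposition 4.3.** *For all interior arcs with $t_1>0$ and $t_2$ small enough,*

$$
0\le\ddot{\bar z}_{t_2-}\le C\big(t_2^4+|b_{t_2}|\big). \tag{16}
$$

*Proof.* We may assume that such arcs accumulate at $0$. On each of them $\bar z$ is smooth up to the ends by lemma 4.1, and $\bar z$ and $\dot{\bar z}$ vanish at both ends. This gives the first inequality.

a) *Expansion of the slack.* We have $\kappa^0(0,0)=b_0=0$. Let $d\in\{1,2,3\}$ be the minimum of $3$ and the order of vanishing of $\kappa^0$ at the origin. Let $\kappa_*$ be the homogeneous part of degree $d$ of its Taylor expansion, and set

$$
\psi:=z^0,\qquad Q(t,s):=-\int_s^t\kappa_*(t,r)\kappa_*(s,r)^\top dr.
$$

The polynomial $Q$ is antisymmetric and homogeneous of degree $2d+1$. Lemma 4.2 with $c=0$ gives, on $[0,\theta]$,

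$$
u^\mu-u^0=O(|\mu|\theta^d);\qquad z^\mu_t=\psi_t+\int_{[0,t]}Q(t,s)\,d\mu_s+O\big(\varepsilon|\mu|\theta^{2d+1}\big). \tag{17}
$$

Apply this with $\theta=t$ to the restriction of $\bar\mu$ to $[0,t]$, whose mass $\sigma(t)$ tends to zero with $t$. We get $\bar z_t=\psi_t+o(t^{2d+1})$. Since $\psi$ is smooth and the zeros of $\bar z$ accumulate at $0$, it follows that

$$
\psi_t=O(t^{2d+2});\qquad b_t=\kappa_*(1,1)\,t^d+o(t^d), \tag{18}
$$

where the second relation comes from the estimate of the control in (17).

Given an interior arc, let from now on $\mu$ be the restriction of $\bar\mu$ to $[0,t_1]$, and set $\sigma:=\sigma(t_1)$ and $\theta:=2t_2$. Then $\varepsilon\to0$ as $t_2\to0$. The function $Z:=z^\mu$ is smooth on $[t_1,2t_2]$ and equals $\bar z$ on $[t_1,t_2]$. By lemma 4.1, the derivative of order $2d+2$ of the remainder in (17) is $O(\sigma)$ on $[t_1,2t_2]$. By interpolation, on this interval and for $0\le j\le2d+1$,

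$$
Z^{(j)}_t=\psi^{(j)}_t+\int\partial_t^jQ(t,s)\,d\mu_s+O\big(\varepsilon\sigma t_2^{2d+1-j}\big). \tag{19}
$$

In particular $\ddot Z=O(t_2^{2d-1})$. This proves (16) if $d=3$, and also, by (18), if $\kappa_*(1,1)\ne0$. In the remaining cases $d\le2$, and $\kappa_*$ is nonzero and divisible by $t-s$.

b) *The case $d=1$.* Here $\kappa_*=(t-s)\beta$ with $\beta\ne0$, and $Q=|\beta|^2(t-s)^3/6$. By (19) and lemma 4.1,

$$
Z^{(3)}=\psi^{(3)}+(|\beta|^2+O(\varepsilon))\,\sigma,\qquad Z^{(4)}=\psi^{(4)}+O(\sigma).
$$

By Rolle's theorem $Z^{(3)}$ vanishes at some $t\in(t_1,t_2)$, and so $0\le\sigma\le-C\psi^{(3)}_t$. If $\psi_t=O(t^6)$, then $\sigma=O(t_2^3)$, and (16) follows from (19).

Otherwise $\psi_t\sim at^j$ with $j\in\{4,5\}$ and $a\neq0$. The same inequality gives $a<0$ and $\sigma=O(t_2^{j-3})$. Since $Z$ has double zeros at $t_1$ and $t_2$,

$$
(t_2-t_1)^2\ddot Z_{t_2}=\int_{t_1}^{t_2}(s-t_1)^2(t_2-s)\,Z^{(4)}_s\,ds.
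$$

The mean of $Z^{(4)}$ for this weight is at most $-C^{-1}t_2^{j-4}+Ct_2^{j-3}$. This is negative for small $t_2$, which contradicts $\ddot Z_{t_2}\ge0$.

c) *The case $d=2$: rescaling.* Here $\kappa_*(t,s)=(t-s)(s\beta_1+(t-s)\beta_2)$, with $(\beta_1,\beta_2)\ne0$. Being antisymmetric and divisible by $(t-s)^3$, $Q$ has the form

$$
Q(t,s)=(t-s)^3\big(A\,ts+B(t-s)^2\big).
$$

Its definition gives $A=|\beta_1|^2/6$, and $B=-|\beta_2|^2/30$ when $\beta_1=0$. Thus $A\ge0$, and $A>0$ whenever $B\ge0$.

Assume that $\ddot Z_{t_2}/t_2^4\to\infty$ along a sequence of arcs with $t_2\to0$. Let $\Pi$ be the Taylor polynomial of degree five, at $x=1$, of $\zeta(x):=t_2^{-5}Z_{t_2x}$. Then $\zeta-\Pi=O(t_2)$ in $C^5([t_1/t_2,2])$, and the norm $N$ of $\Pi$ satisfies $N/t_2\to\infty$. Along a subsequence, $\Pi/N\to\Pi_\infty\ne0$ and $t_1/t_2\to x_0\in[0,1]$.

The successive divided differences of $\zeta$ at the nodes $t_1/t_2,\,t_1/t_2,\,1,\,1,\,1$ vanish up to order three, and the one of order four is nonnegative. Passing to the limit, we get

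$$
\Pi_\infty(x)=(x-x_0)^2(x-1)^2L(x),\qquad L\text{ affine},\quad L(1)\ge0. \tag{20}
$$

By Rolle's theorem,

$$
\Pi_\infty'''(x)=0\quad\text{for some }x\in[x_0,1]\text{ with }x>0. \tag{21}
$$

Let $\tilde\mu$ be the image of $\mu$ under $s\mapsto s/t_2$. By (18) and (19),

$$
\Pi(x)=\int Q(x,s)\,d\tilde\mu_s+O(t_2+\varepsilon\sigma)\quad\text{on }[1,2]. \tag{22}
$$

In particular $\sigma/t_2\to\infty$.

d) *Contradiction when $B\ne0$.* The coefficient of $x^5$ in (22) shows that $N\asymp\sigma$. Hence $\Pi_\infty=\int Q(\cdot,s)\,d\nu_s$ for some nonzero measure $\nu\ge0$ on $[0,x_0]$. Note that

$$
\partial_x^3Q(x,s)=6As^2+24As(x-s)+60B(x-s)^2.
$$

If $B>0$, this contradicts (21).

Let $B<0$. The slope of $L$ is $B|\nu|$, so that $L(0)\ge|B||\nu|$. Evaluating (20) at $x=0$, we obtain

$$
x_0^2\,|\nu|\le\int s^5\,d\nu_s\le x_0^5\,|\nu|.
$$

If $x_0=0$, then $\Pi_\infty=B|\nu|x^5$, which does not vanish at $1$. So $x_0=1$ and $\nu=|\nu|\delta_1$, and (21) gives $A=0$. Thus $Q=B(t-s)^5$. Now (17), (18) and the constraint $\bar z_{2t}\ge0$ imply

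$$
\sigma(t)\le Ct+\tfrac14\sigma(2t)\quad\text{for small }t.
$$

By iteration $\sigma(t)=O(t)$, which contradicts $\sigma/t_2\to\infty$.

e) *Contradiction when $B=0$.* Now $Q(t,0)=0$, and the remainder in (22) may dominate. We therefore compare $X^\mu$ with $X^c$, for $c:=\sigma$.

By (17) applied to $c\delta_0$, we have $u^c_t-u^0_t=O(ct^2)$ and $z^c_t=O(t^5)$. By (13), $\kappa^c-\kappa^0=O(ct^2)$ on $[0,t]^2$. Since $z^c$ and $\kappa^c$ are smooth uniformly in $c$, there is a number $\Gamma$, depending on the arc, such that

$$
z^c_t=\Gamma t^5+O(t^6);\qquad\kappa^c(0,0)=0;\qquad\nabla(\kappa^c-\kappa_*)=O(\varepsilon\theta)\ \text{ on }[0,\theta]^2.
$$

Set $\sigma_1:=\int s\,d\tilde\mu_s\le\sigma$. The function $w$ of lemma 4.2 is

$$
w_t=\int_{[0,t]}\big(\kappa^c(s,t)-\kappa^c(0,t)\big)\,d\mu_s-\kappa^c(0,t)\,\mu((t,\infty)).
$$

Since $t\,\mu((t,\infty))\le\int s\,d\mu_s=t_2\sigma_1$, we have $W=O(\theta^2\sigma_1)$. For the same reason, replacing $\kappa^c$ by $\kappa_*$ changes $w$ by $O(\varepsilon\theta^2\sigma_1)$. So (14) gives

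$$
\Pi(x)=\Gamma x^5+Ax\int(x-s)^3s\,d\tilde\mu_s+O(t_2+\varepsilon\sigma_1)\quad\text{on }[1,2].
$$

As $A>0$, the coefficients of $x^5$ and $x^4$ show that $N\asymp|\Gamma|+\sigma_1$. Hence, for some $\Gamma_\infty\in\mathbb R$ and some measure $\nu\ge0$ on $[0,x_0]$, not both zero,

$$
\Pi_\infty(x)=\Gamma_\infty x^5+Ax\int(x-s)^3\,d\nu_s.
$$

If $\Gamma_\infty\ge0$, this contradicts (21). If $\Gamma_\infty<0$, then $L(0)>0$, and $\Pi_\infty(0)=0$ forces $x_0=0$. But then $\Pi_\infty=x^4(\Gamma_\infty x+A|\nu|)$ has no double zero at $1$. This contradicts (20) and ends the proof. □

### 4.4 Lipschitz behavior of the control

*Proof of theorem 2.2.* Near $0$, (8) gives

$$
\dot{\bar u}_t=\dot{\bar\eta}_tM_t^{-1}b_t^\top+O(1). \tag{23}
$$

So $\dot{\bar u}$ is essentially bounded outside the contact set $\mathcal I$, and on the set where $b=0$. Multiplying (23) by $b_t$ and using (11), we get

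$$
|\dot{\bar u}_t|\le C\big(1+|G_t|/|b_t|\big)\quad\text{for a.a. }t\in\mathcal I\text{ such that }b_t\ne0. \tag{24}
$$

This settles the case $b_0\ne0$. Let $b_0=0$. By symmetry it suffices to consider $t>0$, and we may assume that contact times accumulate at $0$ from the right.

By (10) and (23), for $s$ and $t$ near $0$,

$$
|\dot{\bar u}_s|\le C+C\dot{\bar\eta}_s\big(|b_t|+|s-t|+|\bar u_s-\bar u_t|\big).
$$

Since $\dot{\bar\eta}$ is integrable, Gronwall's lemma yields

$$
\Big|\int_t^s|\dot{\bar u}_r|\,dr\Big|\le C\big(|s-t|+|b_t|\big). \tag{25}
$$

Taking $t=0$ and using (10), we obtain $|b_s|\le C|s|$.

Let $t>0$ be a small contact time with $b_t\ne0$. Set $h:=\min(|b_t|,t/2)$, so that $h\asymp|b_t|$, and let $J:=[t-h,t]$. By (10) and (25),

$$
\int_J|\dot{\bar u}_s|\,ds+\sup_{s\in J}\big(|b_s|+|G_s-G_t|\big)\le C|b_t|. \tag{26}
$$

If $J\subset\mathcal I$, integrating (11) over $J$ gives $h|G_t|\le C|b_t|^2$, and so $|G_t|\le C|b_t|$. Under the hypothesis of (ii) this is the only case for small $t$, and (ii) follows from (24).

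Otherwise $J$ contains the entry time $t_2$ of an interior arc with $t_1>0$. On this arc $\dot{\bar u}$ is bounded, so that $G_{t_2}=-\ddot{\bar z}_{t_2-}+O(|b_{t_2}|)$ by (9). Proposition 4.3 and (26) then give $|G_t|\le C(t^4+|b_t|)$. In both cases (5) follows from (24). □

## 5 Optimality of the exponents

Problem $(P_k)$ is convex, and its cost is strictly convex in the control. So an extremal with $\bar\alpha=1$ provides the unique optimal control. Write the costate as $(-q,x^{(3)},-\ddot x)$. For an absolutely continuous multiplier $\eta$, the optimality system reduces to $u=\ddot x$, $v=t^kq$ and

$$
\dot z=x+t^{2k}q,\qquad x^{(4)}=q,\qquad\dot q=1-\dot\eta,\qquad z\ge0,\quad\dot\eta\ge0,\quad z\dot\eta=0. \tag{27}
$$

The transversality conditions are $q_{-1}=0$ and the equality of $\chi$ with the final costate. We use the latter as the definition of $\chi$. On $[-1,0]$ we take $z=x=q=0$ and $\dot\eta=1$. It remains to construct a suitable solution of (27) for small $t>0$.

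### 5.1 Robbins' trajectory

Without the term $t^{2k}q$, (27) becomes the system studied by Robbins [10], in which $q=z^{(5)}$ and $\eta$ may jump. We recall his self-similar solution in a form that can be checked directly. Let $r>3$ be defined by $r+1/r=1+\sqrt6$, and set

$$
a_0:=\frac3{2r^4+5r^2+2},\quad a_1:=\frac{r^4-5r^2-5}{2r^4+5r^2+2},\quad S(s):=s^2(1-s)^2(s^2+a_1s+a_0).
$$

We have $a_0>0$ and $0<a_1<1/2$. So $S>0$ on $(0,1)$, and $S''>0$ at $0$ and $1$. The relations $S^{(j)}(1)=r^{6-j}S^{(j)}(0)$, for $j=2,3,4$, read

$$
1+a_1+a_0=r^4a_0,\quad4+3a_1+2a_0=r^3(a_1-2a_0),\quad6+3a_1+a_0=r^2(1-2a_1+a_0).
$$

The first and the third are identities in $r$. With $e:=r+1/r$, the second one reduces to $r^3(r+1)(e+1)(e^2-2e-5)=0$, and so it holds as well. In addition,

$$
rS^{(5)}(0)-S^{(5)}(1)=120\big(r(a_1-2)-4-a_1\big)<0.
$$

Define $z^*_t:=\frac{(r-1)^6}{720}S\big(\frac{t-1}{r-1}\big)$ on $[1,r]$, and extend it to $t>0$ by $z^*_{rt}=r^6z^*_t$. This function is of class $C^4$. It has nondegenerate double zeros at the integer powers of $r$, where its fifth derivative jumps downwards. Elsewhere it is positive and its sixth derivative equals $1$.

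### 5.2 Opening the touch points

*Proof of theorem 2.3.* For $\rho>0$, divide $t$, $z$, $x$, $q$ and $\eta$ by $\rho$, $\rho^6$, $\rho^5$, $\rho$ and $\rho$, respectively. System (27) is unchanged, except that its first equation becomes

$$
\dot z=x+\varepsilon t^{2k}q,\qquad\varepsilon:=\rho^{2k-4}.
$$

At an entry time we have $z=0$ and $x=-\varepsilon t^{2k}q$. The remaining data form the vector $\xi:=(t,\dot x,\ddot x,x^{(3)},q)$. Let $\xi^*$ be its value for $z^*$ at time $1-$. For $(\xi,\varepsilon)$ close to $(\xi^*,0)$ we construct a cycle, made of a boundary arc followed by an interior arc.

a) *The boundary arc.* We maintain the relation $x+\varepsilon t^{2k}q=0$ while $q$ decreases by an amount $D$. With $q$ as independent variable, this gives

$$
\frac{dt}{dq}=-\frac{\varepsilon t^{2k}}{\dot x+2k\varepsilon t^{2k-1}q},\qquad\frac d{dq}\big(x,\dot x,\ddot x,x^{(3)}\big)=\big(\dot x,\ddot x,x^{(3)},q\big)\frac{dt}{dq}. \tag{28}
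$$

Since $\dot x>0$ at $\xi^*$, the solution is a smooth function of $(\xi,\varepsilon,D)$, for $D$ near the size $D^*>0$ of Robbins' jump. For $\varepsilon=0$ it describes a jump of $q$. For $\varepsilon>0$ it describes an arc of length $\asymp\varepsilon$, on which $z=0$, $-\dot q\asymp1/\varepsilon$ and $\dot\eta=1-\dot q>0$.

b) *The interior arc.* We continue with $\dot q=1$ during a time $h$, and require that $z=\dot z=0$ at the end. At $(\xi^*,0)$ this holds for $(D,h)=(D^*,r-1)$. There the Jacobian of the final value of $(z,\dot z)$ w.r.t. $(D,h)$ is triangular, with diagonal entries $-h^5/120$ and $\ddot z^*_r>0$. So $(D,h)$ is a smooth function of $(\xi,\varepsilon)$.

On this arc $z$ has double zeros at both ends. After an affine change of time it is close in $C^2$ to the restriction of $z^*$ to $[1,r]$. Hence $z>0$ inside the arc.

c) *Concatenation.* Divide the components of the final value of $\xi$ by $r$, $r^4$, $r^3$, $r^2$ and $r$, respectively, which expresses it at the scale $r\rho$. This defines a smooth mapping $\mathcal R(\xi,\varepsilon)$, with $\mathcal R(\xi^*,0)=\xi^*$. Set $\rho_j:=r^{-j}$. By lemma 7.1 there is a sequence $\xi_j\to\xi^*$ such that

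$$
\xi_{j-1}=\mathcal R\big(\xi_j,\rho_j^{2k-4}\big)\quad\text{for all large }j.
$$

In the original variables the corresponding cycles fit together, and form a solution of (27) on some interval $(0,T]$. As $t\downarrow0$ we have $z=O(t^6)$ and $x^{(i)}=O(t^{5-i})$ for $0\le i\le4$. The integral of $\dot\eta$ over the $j$th cycle is $O(\rho_j)$. So $\dot\eta$ is integrable, and the solution joins the one chosen on $[-1,0]$. The control is continuous and $M_t=I$, so that (A) holds.

By a), the $j$th boundary arc $J_j$ has length $\asymp\rho_j^{2k-3}$. On it we have $t\asymp\rho_j$, $q=O(\rho_j)$ and $-\dot q\asymp\rho_j^{4-2k}$. Since $\bar v=t^kq$, (6) follows. The variation of $\bar v$ over $J_j$ is $\asymp\rho_j^{k+1}$, and

$$
\int_{J_j}|\dot{\bar v}_t|^p\,dt\asymp\rho_j^{2k-3-p(k-4)}.
$$

This gives (7). □

## 6 Conclusion

For continuous extremal controls satisfying the strong Legendre-Clebsch condition, $H^1$ regularity needs no hypothesis on the order of the state constraints. For one active constraint, the control is Lipschitz across zeros of $b$ of order at most four, and may fail to be so at every higher integer order.

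We have not obtained Lipschitz estimates when several constraints are active and their gradients lose rank. The smallest singular value of these gradients is a natural substitute for $|b_t|$, but the critical exponent may differ from four. We also do not know whether the exponents in (7) are the worst possible for a given $k$.

## 7 Appendix

### 7.1 A perturbed recurrence

The following lemma is a standard application of the Lyapunov-Perron method.

**Lemma 7.1.** *Let $\mathcal R$ be of class $C^2$ near $(\xi^*,0)\in\mathbb R^5\times\mathbb R$, with $\mathcal R(\xi^*,0)=\xi^*$, and let $0<\vartheta<1$. There is a sequence $\xi_j\to\xi^*$ such that $\xi_{j-1}=\mathcal R(\xi_j,\vartheta^j)$ for all large $j$.*

*Proof.* Choose $\omega\in(\vartheta,1)$ such that $E:=\omega D_\xi\mathcal R(\xi^*,0)$ has no eigenvalue of modulus one. Writing $\xi_j=\xi^*+\omega^je_j$ for $j\ge j_0$, we have to solve

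$$
e_{j-1}-Ee_j=h_j(e_j):=\omega^{1-j}\big(\mathcal R(\xi^*+\omega^je_j,\vartheta^j)-\xi^*\big)-Ee_j,\qquad j>j_0.
$$

On the unit ball, $h_j$ is $O(\omega^j+(\vartheta/\omega)^j)$, and its Lipschitz constant is $O(\omega^j)$.

For a given bounded sequence $(h_j)$, the linear equation is solved by $e_j=\sum_{i\ge0}E^ih_{j+1+i}$ on the stable subspace of $E$, and by $e_j=-\sum_{j_0<i\le j}E^{i-j-1}h_i$ on the unstable one. This right inverse is bounded in the supremum norm, uniformly in $j_0$. For large $j_0$ the contraction principle therefore provides a solution with $\sup_j|e_j|\le1$. □
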